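# DeResPCA: Decentralized Exact PCA at a Rate Set by Network Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized PCA, $m$ agents on a network with spectral gap $\gamma$ compute the top-$k$ eigenspace of the average of their matrices. With eigengap $\Delta$, the algorithm DeEPCA of Ye and Zhang needs $\tilde O(\gamma^{-1/2}\lambda_k/\Delta)$ communication rounds. A recent accelerated method needs $\tilde O(\gamma^{-1/2}\sqrt{\lambda_k/\Delta})$.

We show that $\lambda_k$ can be replaced by a measure $h$ of data heterogeneity that discounts differences which cancel between nearby agents. From any admissible initial point and for every $k$, our algorithm reaches precision $\epsilon$ in $O(\gamma^{-1/2}\sqrt{1+h/\Delta}\,\log(1/\epsilon))$ rounds. There is also a start-up cost that is independent of $\epsilon$ and of the same order up to logarithms. The coefficient of $\log(1/\epsilon)$ is optimal for span algorithms up to an absolute constant.

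For arbitrary matrices of norm at most $L$ placed at random on a ring, the cost is $\tilde O(m+m^{3/4}\sqrt{L/\Delta})$. The best earlier guarantee is $\tilde O(m\sqrt{\lambda_k/\Delta})$.

## 1 Introduction

Principal component analysis (PCA) is often applied to data that are spread over a network and cannot be gathered in one place. In the decentralized model, agent $j$ holds a matrix $A_j\in\mathbb R^{d\times d}$, and all agents want the top-$k$ eigenspace of
$$A=\frac1m\sum_{j=1}^mA_j\succeq0 .$$
In one communication round, each agent sends a $d\times k$ matrix to its neighbors. Let $\gamma$ be the spectral gap of the network, let $\Delta=\lambda_k-\lambda_{k+1}$, and suppose $\|A_j\|\le L$.

The decentralized power method (Wai et al., 2017) averages accurately after every multiplication. Ye and Zhang (2021) introduced subspace tracking, which makes the number of rounds per multiplication independent of the precision $\epsilon$. FAST-PCA (Gang and Bajwa, 2022) also converges linearly, without acceleration. Aguié, Even and Massoulié (2026) obtained the square-root dependence on the gap. The table omits the dependence on $k$ and on the initial point.

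| Method | Communication rounds |
|---|---|
| DeEPCA (Ye and Zhang, 2021, Theorem 1) | $\gamma^{-1/2}\,\frac{\lambda_k}{\Delta}\,\log\frac L\Delta\,\log\frac1\epsilon$ |
| ADePM (Aguié et al., 2026) | $\gamma^{-1/2}\sqrt{\frac{\lambda_k}{\Delta}}\,\log\frac L{\Delta\epsilon}\,\log\frac1\epsilon$ |
| This paper | $\gamma^{-1/2}\sqrt{1+\frac h\Delta}\,\log\frac1\epsilon$ + start-up |

Both earlier methods in the table pay for a network-wide average at every step of a centralized iteration. Even a Krylov method with exact averaging only guarantees about $D\sqrt{\lambda_k/\Delta}\log(1/\epsilon)$ rounds, where $D$ is the diameter.

With a central server, fewer averages suffice when $\delta=\max_j\|A_j-A\|$ is small. For $k=1$ and i.i.d. data, Garber, Shamir and Srebro (2017) combine shift-and-invert with local preconditioning (Shamir et al., 2014). They obtain $\tilde O(\sqrt{1+\delta/\Delta})$ rounds, with a factor $\log^2(1/\epsilon)$. Chen et al. (2022) use local preconditioning to extract $k$ eigenvectors one at a time.

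On networks, Tian et al. (2022) exploit similarity for strongly convex optimization. Dandi et al. (2022) and Le Bars et al. (2023) study topology-dependent heterogeneity of gradients in decentralized SGD. We know of no PCA guarantee of either kind on general networks.

Our contributions are the following.

1. We define the *network heterogeneity* $h$ and prove the bound in the table under the data and network assumptions of Ye and Zhang. One can always take $h\le\delta\le2L$. The coefficient of $\log(1/\epsilon)$ contains no logarithm and no factor $k$. A safeguard keeps it within a constant of the earlier coefficients, or below them, on every input.
2. We show that $h$ can be polynomially smaller than $\delta$. Suppose arbitrary matrices are placed at random on a network whose edge weights are bounded below. Then the cost is $\tilde O(\gamma^{-1/2}+\gamma^{-3/8}\sqrt{\delta/\Delta})$, with no similarity assumption.
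3. We prove a matching lower bound for span algorithms. It allows arbitrary functions of the local matrices and holds for every placement of the data.

The improvement concerns communication. Our agents solve local linear systems, so they do more local work per round than in DeEPCA.

## 2 Notation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $S$, put $|S|=(S^2)^{1/2}$. The notation $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. The matrix $\operatorname{polar}(Y)$ is the orthonormal polar factor of $Y$, which is a nearest orthonormal matrix in Frobenius norm. All constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$. The letter $U$ denotes an orthonormal basis of the top-$k$ eigenspace. The largest principal angle between the ranges of $U$ and $X$ is $\theta_k(U,X)$. We take each $A_j$ symmetric, since passing to symmetric parts does not change $A$. The $A_j$ may be indefinite.

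The agents share an orthonormal $W^0\in\mathbb R^{d\times k}$. They know $m\ge2$ and numbers $L,\Delta,t_0$ with
$$\|A_j\|\le L,\qquad 0<\Delta\le\lambda_k-\lambda_{k+1},\qquad \tan\theta_k(U,W^0)\le t_0 .$$
We put $\kappa=2mk(1+t_0)L/\Delta$.

### 2.2 Topology of Networks

The weight matrix $G\in\mathbb R^{m\times m}$ is symmetric, and $G_{ij}=0$ for distinct non-neighbors. It satisfies $0\preceq G\preceq I$ and $\operatorname{null}(I-G)=\operatorname{span}(\mathbf 1)$. The agents know $\gamma=1-\lambda_2(G)$. Define
$$J=\tfrac1m\mathbf 1\mathbf 1^\top,\qquad Q=I+\gamma^{-1}(I-G),\qquad g=\max_j\,(Q^{-1})_{jj}.$$

We use the standard Chebyshev acceleration of gossip (see Scaman et al., 2017).

**Proposition 1.** *For $0<\nu\le1/2$ there is a polynomial $M_\nu$ in $G$, of degree $O(\gamma^{-1/2}\log(1/\nu))$, with $M_\nu J=J$ and $\|M_\nu-J\|\le\nu$.*

**Definition 1.** Fix $\eta=1/40$. For symmetric matrices $S_1,\dots,S_m$ with mean $S$, let $\operatorname{het}(S_j)$ be the least $t\ge0$ such that
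$$\pm\operatorname{diag}(S_1-S,\dots,S_m-S)\ \preceq\ t\,Q\otimes I+\eta\,I\otimes|S| .\tag{2.1}$$
The *network heterogeneity* of the data is
$$h_*=\max_{0\le\sigma\le2\lambda_k}\operatorname{het}(A_j-\sigma I).$$

The matrix $Q$ is large on vectors that vary quickly along the network. So the first term of (2.1) discounts deviations that cancel locally. The second term discounts deviations in eigendirections whose eigenvalues are far from $\sigma$. Note that $\operatorname{het}(aS_j)=a\operatorname{het}(S_j)$ for $a>0$.

The algorithm receives a number $h$ with $h_*\le h\le2L$. The choice $h=2L$ is always valid, and the next proposition supplies better ones.

**Proposition 2.** *Let $\delta=\max_j\|A_j-A\|$.*

*(a) We have $h_*\le\min\{\delta,\ g\sum_j\|A_j-A\|\}$.*

*(b) If $\pm(A_j-A)\preceq\beta(A+\lambda_kI)$ for all $j$, with $\beta\le\eta$, then $h_*\le3\beta\lambda_k$, however large $\lambda_1$ is.*

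*(c) If $m$ fixed matrices are assigned to the agents by a uniformly random permutation, then $h_*=O\big(\delta\sqrt{g\log(2md/p)}\big)$ with probability at least $1-p$.*

*(d) If every edge has weight at least $w>0$, then $g\le2\sqrt{\gamma/w}$. On the ring with edge weights $1/4$, we have $\gamma\asymp m^{-2}$ and $g\le4\pi/m$. On the $\sqrt m\times\sqrt m$ torus with edge weights $1/8$, we have $\gamma\asymp1/m$ and $g=O(m^{-1}\log m)$.*

## 3 Decentralized Resolvent PCA

### 3.1 Main Idea

Power-type methods spend about $\gamma^{-1/2}$ rounds on one multiplication by $A$. We spend the same number of rounds on one application, to constant accuracy, of the resolvent
$$\big(I+i(A-\sigma I)/\rho\big)^{-1},\qquad\rho\asymp h+\Delta .$$
A single resolvent separates eigenvalues at distance $\rho$. Hence about $\sqrt{\rho/\Delta}$ applications resolve the gap. We use a complex shift because $\sigma I-A$ is indefinite when $\sigma$ lies in the gap.

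Algorithm 1 has two stages. The first uses a rational filter to get close to the eigenspace. The second uses Newton steps, whose linear systems are solved with the same resolvents.

> **Algorithm 1 (DeResPCA).**
>
> 1. Find a shift $\sigma$ in the eigengap by doubling and bisection (Section 4.4).
> 2. Set $e=c_0\kappa^{-4}$, where $c_0$ is the constant of Lemma 1. Run the filter of Lemma 5 with $\xi=e/\kappa$. Agent $j$ sets $X_j=\operatorname{polar}(P_jW^0)$, where $P_j$ projects onto the range of its filter output.
> 3. While $e>\epsilon/4$, perform the following *refinement step*.
>    - Gossip the $X_j$ to obtain matrices $Y_j$ within Frobenius distance $e^2$ of their mean.
>    - Gossip the $Y_j^\top A_jY_j$ to obtain symmetric matrices $\Lambda_j$ within Frobenius distance $Le^2$ of their mean.
>    - With $\Pi_j=I-Y_jY_j^\top$, define $r_j=\Pi_jA_jY_j$ and $B_j(Z)=Z\Lambda_j-\Pi_jA_j\Pi_jZ$. In *safeguard mode*, multiply both on the right by $\Lambda_j^{-1}$.
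>    - Use Lemma 4 to obtain $Z_j$ within Frobenius distance $e^2$ of the solution of $\sum_lB_l(Z)=\sum_lr_l$.
>    - Set $X_j\leftarrow\operatorname{polar}(Y_j+Z_j)$ and $e\leftarrow e^{3/2}$.
> 4. Output $X_j$.

### 3.2 Main Result

Define
$$R=\min\left\{\sqrt{1+\frac h\Delta},\ \sqrt{\frac{\lambda_k}\Delta}\,\log\frac{2L}{\lambda_k}\right\},\qquad R_0=\min\left\{\sqrt{1+\frac h\Delta}\,\log\kappa,\ \sqrt{\frac{\lambda_k}\Delta}\right\}.$$
Step 1 determines $\lambda_k$ within a factor of two. Safeguard mode is used when the second entry of $R$, evaluated at this estimate, is the smaller one.

The following lemma describes one refinement step.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose the $X_j$ are orthonormal and $\max_j\|X_j-U\|_F\le e\le c_0\kappa^{-4}$ for some orthonormal basis $U$ of the top eigenspace. Then one refinement step takes $O(R\gamma^{-1/2}\log(1/e))$ rounds. Its outputs satisfy $\max_j\|X_j^+-U^+\|_F\le e^{3/2}$ for some orthonormal basis $U^+$ of the same space.*

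**Theorem 1.** *In the setting of Section 2, let $0<\epsilon\le1/2$. Algorithm 1 returns orthonormal matrices with*
$$\tan\theta_k(U,X_j)\le\epsilon,\qquad\Big\|X_j-\frac1m\sum_lX_l\Big\|_F\le\frac\epsilon2\qquad(j=1,\dots,m).$$
*Its communication complexity is*
$$C=O\left(\frac{R}{\sqrt\gamma}\,\log\frac1\epsilon+\frac{R_0}{\sqrt\gamma}\,\log^3\kappa\right).$$

Theorem 1 and Proposition 2 give the following consequence.

**Corollary 1.** *Assign the matrices to the agents uniformly at random, and put $\ell=\log(2md/p)$. With probability at least $1-p$, the coefficient $R/\sqrt\gamma$ can be taken to be of at most the following order.*

| Network | Coefficient of $\log(1/\epsilon)$ |
|---|---|
| Any network with edge weights $\Omega(1)$ | $\gamma^{-1/2}+\gamma^{-3/8}\ell^{1/4}\sqrt{\delta/\Delta}$ |
| Ring | $m+m^{3/4}\ell^{1/4}\sqrt{\delta/\Delta}$ |
| Two-dimensional torus | $m^{1/2}+m^{1/4}\ell^{1/2}\sqrt{\delta/\Delta}$ |

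*The start-up term is at most $O(\log^4\kappa)$ times this coefficient.*

**Remark 1.** Suppose $\delta\asymp\lambda_k$ and the gap is small. On rings and tori, Corollary 1 then saves a factor $m^{1/4}$, up to logarithms, over ADePM and over the Krylov guarantee with exact averaging. If instead $h=O(\Delta)$, then $R=O(1)$, and each further digit of precision costs the same order as in plain gossip averaging.

**Remark 2.** If a shift $\sigma\in[\lambda_{k+1},\lambda_k-\Delta/4]$ is given, as ADePM essentially assumes, the search for it is unnecessary. The remaining run of the filter costs only $O(R_0\gamma^{-1/2}\log^2\kappa)$ rounds. For moderate $\epsilon$ and $h\gtrsim\lambda_k$, the start-up term can exceed the ADePM bound by logarithmic factors. As in the earlier analyses, arithmetic is exact. We do not study rounding errors.

## 4 Convergence Analysis

### 4.1 Local and Aggregate Variables

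An aggregate vector $x=(x_1,\dots,x_m)$ stacks the local vectors. We write $\mathbf S=\operatorname{diag}(S_1,\dots,S_m)$, and likewise for other families. Network matrices such as $G,J,Q,M_\nu$ act on aggregate vectors as $G\otimes I$, and so on. Block-diagonal maps cost no communication. A product with $G$ costs one round, or two for complex vectors.

**Definition 2.** A *solver of cost $N$* for a linear map $\mathcal A$ consists of a normed space of distributed states and real-linear maps $\mathcal T,\mathcal K,\mathcal C$ with
$$\mathcal C\mathcal K=\mathcal A,\qquad\|\mathcal T\|\le\tfrac12,\qquad\|\mathcal K\|\le8,\qquad\|\mathcal C\|\le1 .$$
Inputs and outputs carry the Euclidean norm. The output map $\mathcal C$ must be local. Given a state $w$ and an input $b$, the agents must be able to compute the *step* $w\mapsto\mathcal Kb+\mathcal T(w-\mathcal Kb)$ in $N$ rounds.

Thus $s$ steps from the zero state apply a linear map within distance $8\cdot2^{-s}$ of $\mathcal A$.

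### 4.2 Sketch of Proof

Lemma 2 constructs a solver for the resolvent of the mean matrix. It uses a primal-dual iteration (Chambolle and Pock, 2011), viewed as a proximal point method as in He and Yuan (2012).

Lemma 3 shows that Nesterov's method needs only a constant number of solver steps per iteration, provided the solver starts from a quadratic extrapolation of its past states. This resembles higher-order dynamic consensus (Zhu and Martínez, 2010). The proof is a frequency-domain argument in the spirit of Lessard et al. (2016). Lemma 4 combines Lemmas 2 and 3 to solve linear systems. Its part (b) is a variant, for quadratics, of the Mudag bound of Ye et al. (2023).

Lemma 5 handles the global phase, and Lemma 6 aligns the agents' bases. Rational filtering (for example Polizzi, 2009) and Newton refinement of invariant subspaces (see Demmel, 1987) are classical in the centralized setting.

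### 4.3 Main Lemmas

**Lemma 2.** *Let $S_1,\dots,S_m$ be real symmetric with mean $S$ and $\operatorname{het}(S_j)\le\eta$. Then $J\otimes(I+iS)^{-1}$ has a solver of cost $O(\gamma^{-1/2})$ with $\|\mathcal K\|\le5$.*

**Lemma 3.** *Let $\mathcal A$ be real symmetric and have a solver. Suppose $\mathcal F=(I+\mathcal A)/2$ has spectrum in $[0,1-\alpha^2]$, where $0<\alpha\le1$. Put $\beta=(1-\alpha)/(1+\alpha)$. Set all variables to zero for $t<0$, and for $t\ge0$ define*
$$\begin{aligned}y_t&=(1+\beta)x_{t-1}-\beta x_{t-2},\\ w_t&=\text{the result of 14 solver steps with input }y_t\text{, started at }3w_{t-1}-3w_{t-2}+w_{t-3},\\ x_t&=\tfrac12(y_t+\mathcal Cw_t)+c .\end{aligned}$$
*Then $\|x_t-(I-\mathcal F)^{-1}c\|\le16\alpha^{-3}(1+\alpha/2)^{-t}\|c\|$.*

**Lemma 4.** *Let agent $j$ hold a symmetric matrix $B_j$ and a vector $r_j$. Let their means be $B\succeq\mu I\succ0$ and $\bar r$. For $0<\xi\le1/2$, every agent can approximate $B^{-1}\bar r$ within $\xi\|r\|/\mu$, using messages of the size of $r_j$, in the following number of rounds.*

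*(a) If $\operatorname{het}(B_j)\le h'$, it takes $O\big(\sqrt{\chi/\gamma}\,\log(\chi/\xi)\big)$ rounds, where $\chi=1+h'/\mu$.*

*(b) If $B\preceq2I$, $\mu\le1$ and $\|I-B_j\|\le L'$ with $L'\ge1$, it takes $O\big((\mu\gamma)^{-1/2}\log(2L')\log(1/(\mu\xi))\big)$ rounds.*

**Lemma 5.** *Let $0\le\sigma\le2\lambda_k$, $0<\xi<1$ and $\Delta'=\Delta/4$. In $O(R_0\gamma^{-1/2}\log^2(\kappa/\xi))$ rounds, the agents can compute $Y_j\in\mathbb R^{d\times k}$ such that the following hold for every $j$.*

*(i) If $\lambda_k\le\sigma$, then $\sigma_{\min}(Y_j)\le1$.*

*(ii) If $\lambda_k\ge\sigma+\Delta'$, then $\sigma_{\min}(Y_j)>1$.*

*(iii) If $\lambda_k\ge\sigma+\Delta'$ and $\lambda_{k+1}\le\sigma$, then $\sin\theta_k(U,Y_j)\le\xi$.*

The last lemma is a standard perturbation bound.

**Lemma 6.** *If $Y$ has full column rank, then $\|\operatorname{polar}(Y')-\operatorname{polar}(Y)\|_F\le2\|Y'-Y\|_F/\sigma_{\min}(Y)$.*

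### 4.4 Proof of Main Results

**Proof of Lemma 1.** Error terms for matrices are measured in Frobenius norm. Error terms for operators on $\mathbb R^{d\times k}$ are measured in the induced norm. Put
$$\Theta=\frac1m\sum_jX_j-U,\qquad\Pi=I-UU^\top,\qquad\Lambda=U^\top AU,\qquad B_*(Z)=Z\Lambda-\Pi A\Pi Z .$$
The operator $B_*$ is symmetric, and $B_*\succeq\Delta I$. We have $\|\Theta\|_F\le e$. Averaging the identities $X_j^\top X_j=I$ gives
$$U^\top\Theta+\Theta^\top U=O(e^2).\tag{4.1}$$

*The right-hand side.* We have $Y_j=U+\Theta+O(e^2)$ and $\Pi_j=\Pi-U\Theta^\top-\Theta U^\top+O(e^2)$. The first-order terms do not depend on $j$. Using $AU=U\Lambda$ and then (4.1),
$$\bar r=\Pi A\Theta-(U\Theta^\top U+\Theta)\Lambda+O(Le^2)=-B_*(\Pi\Theta)+O(Le^2).\tag{4.2}$$

*The operators.* Since $\Lambda_j=\Lambda+O(Le)$, the symmetric operator $B_j$ is within $O(Le)$ of $Z\mapsto Z\Lambda-\Pi A_j\Pi Z$. For small $c_0$, the mean therefore satisfies $B=B_*+O(Le)\succeq(\Delta/2)I$.

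Apply (2.1) to the family $A_j-\lambda_kI$ and multiply on both sides by $I\otimes\Pi$. This gives
$$\pm\operatorname{diag}\big(\Pi(A_j-A)\Pi\big)\preceq h\,Q\otimes I+\eta\,I\otimes\Pi(\lambda_kI-A)\Pi .$$
Left multiplication by $\Pi(\lambda_kI-A)\Pi$ is dominated by $B_*$, because $\Lambda\succeq\lambda_kI$. Since $Q\succeq I$, it follows that $\operatorname{het}(B_j)\le h+O(Le)\le h+\Delta$. So Lemma 4(a) applies with $\mu=\Delta/2$ and $h'=h+\Delta$. By (4.2),
$$B^{-1}\bar r+\Pi\Theta=B^{-1}\big(\bar r+B(\Pi\Theta)\big)=O(\kappa^2e^2).\tag{4.3}$$

*Safeguard mode.* Use primes for the rescaled data. The operators $B_j'(Z)=Z-\Pi_jA_j\Pi_jZ\Lambda_j^{-1}$ are symmetric, and $\|I-B_j'\|=O(L/\lambda_k)$. The operator $B_*'(Z)=B_*(Z)\Lambda^{-1}$ has spectrum in $[\Delta/\lambda_k,1]$.

The matrices $\Lambda_j^{-1}$ are within $O(Le/\lambda_k^2)$ of $\Lambda^{-1}$ and within $O(Le^2/\lambda_k^2)$ of each other. Also $\|r_j\|=O(L)$, and $\bar r=O(Le)$ by (4.2). Hence
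$$B'=B_*'+O(L^2e/\lambda_k^2),\qquad\bar r'=-B_*'(\Pi\Theta)+O(L^2e^2/\lambda_k^2).$$
So Lemma 4(b) applies with $\mu\asymp\Delta/\lambda_k$ and $L'=O(L/\lambda_k)$, and (4.3) holds for $B',\bar r'$.

*The new iterates.* In either mode, (4.3) gives
$$Y_j+Z_j=U(I+U^\top\Theta)+O(\kappa^2e^2).$$
By (4.1), the matrix $V=I+U^\top\Theta$ satisfies $V^\top V=I+O(e^2)$. It is therefore within $O(e^2)$ of the orthogonal matrix $\operatorname{polar}(V)$. Put $U^+=U\operatorname{polar}(V)$. Lemma 6 gives $\|X_j^+-U^+\|_F=O(\kappa^2e^2)$, which is at most $e^{3/2}$ for small $c_0$.

*The cost.* All condition numbers and all inverse relative accuracies in this step are bounded by a fixed power of $\kappa/e$. Since $e\le1/\kappa$, Proposition 1 and Lemma 4 give the stated number of rounds. ∎

**Proof of Theorem 1.** *Finding the shift.* To test a value $\sigma$, run Lemma 5 with $\xi=1/2$. Say that $\sigma$ *passes* if some agent has $\sigma_{\min}(Y_j)>1$. The number of such agents is an integer, so all agents learn it exactly by gossip and rounding in $O(\gamma^{-1/2}\log m)$ rounds. Passing implies $\lambda_k>\sigma$. Failing implies $\lambda_k<\sigma+\Delta'$.

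Test $\Delta',2\Delta',4\Delta',\dots$ until a value fails. The first value passes because $\lambda_k\ge\Delta$. Every tested value is below $2\lambda_k$. Then bisect until a passing value $a$ and a failing value are at most $\Delta'$ apart. This takes $O(\log\kappa)$ tests in all, and it gives
$$a<\lambda_k<a+2\Delta'.$$
In particular $a>\lambda_k/2$. The shift $\sigma=a-\Delta'\ge0$ satisfies the hypotheses of Lemma 5(iii).

*Aligning the bases.* Let $e_0=c_0\kappa^{-4}$. In Step 2 we have $\|P_j-UU^\top\|\le e_0/\kappa$. Also $\sigma_{\min}(UU^\top W^0)\ge1/(1+t_0)$. By Lemma 6,
$$\|X_j-\operatorname{polar}(UU^\top W^0)\|_F\le2\sqrt k\,(1+t_0)\,e_0/\kappa\le e_0 .$$
The matrix $\operatorname{polar}(UU^\top W^0)$ is an orthonormal basis of the top eigenspace and does not depend on $j$. So Lemma 1 applies. Steps 1 and 2 cost $O(R_0\gamma^{-1/2}\log^3\kappa)$ rounds.

*Refinement.* Each step multiplies $\log(1/e)$ by $3/2$, and a step is taken only when $e>\epsilon/4$. The values of $\log(1/e)$ therefore sum to at most $3\log(4/\epsilon)$. By Lemma 1, Step 3 costs $O(R\gamma^{-1/2}\log(1/\epsilon))$ rounds. At the end, all $X_j$ are within Frobenius distance $\epsilon/4$ of one orthonormal basis of the eigenspace. Both accuracy claims follow. ∎

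## 5 Lower Bound

We use a model in the style of Arjevani and Shamir (2015) and Scaman et al. (2017). Let $\mathcal V_j^0$ be the smallest $A_j$-invariant subspace containing the columns of $W^0$. Let $\mathcal V_j^{r+1}$ be the smallest $A_j$-invariant subspace containing $\mathcal V_j^r$ and $\mathcal V_l^r$ for all neighbors $l$ of $j$.

In a *span algorithm*, the columns output by agent $j$ after $r$ rounds lie in $\mathcal V_j^r$. Their coefficients may depend on all the data, and message size is unrestricted.

DeEPCA and ADePM are span algorithms. So is Algorithm 1: each of its local operators preserves the matrices with columns in the agent's current subspace, and hence so do the inverses it uses.

**Theorem 2.** *Let the network be vertex-transitive with diameter $D$. Let $k\ge1$, $0<\Delta\le b/4$ and $0<\epsilon\le1/200$. There are positive semidefinite matrices $A_1,\dots,A_m$ and an initial point $W^0$ with*
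$$\|A_j\|\le6b\sqrt m,\qquad\lambda_k-\lambda_{k+1}\ge\Delta,\qquad\tan\theta_k(U,W^0)\le(b/\Delta)^{1/4},$$
*such that the following holds for every placement of the matrices. We have $h_*\le4b\sqrt{gm}$, and every span algorithm needs*
$$\Omega\big(D\sqrt{b/\Delta}\,\log(1/\epsilon)\big)$$
*rounds before any agent has $\tan\theta_k(U,X_j)\le\epsilon$.*

**Remark 3.** On the ring, $4b\sqrt{gm}\le15b$ and $D\asymp\gamma^{-1/2}$. Taking $b=h/15$ gives the lower bound $\Omega(\gamma^{-1/2}\sqrt{h/\Delta}\log(1/\epsilon))$ whenever $h\ge60\Delta$. The parameter $\kappa$ does not depend on $\epsilon$, so this matches Theorem 1 up to an absolute constant for small $\epsilon$.

Since $\delta=O(b\sqrt m)$, the terms $m^{3/4}\sqrt{\delta/\Delta}$ and $m^{1/4}\sqrt{\delta/\Delta}$ in Corollary 1 are also necessary. The hard instance has exponentially large dimension, and we do not claim that the factors involving $\ell$ are necessary.

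**Proof of Theorem 2.** *The instance.* First let $k=1$. Put $a=b\sqrt m$ and $q=1-\sqrt{\Delta/b}\in[1/2,1)$. Let $t$ be the largest integer with $q^t\ge3\epsilon$. Since $\log(1/q)\le2\sqrt{\Delta/b}\le1$ and $\log(1/(3\epsilon))\ge4$,
$$t-1\ge\tfrac14\sqrt{b/\Delta}\,\log(1/(3\epsilon)).\tag{5.1}$$
Choose $n\ge t$ with $q^{2(n+1-t)}\le1/2$.

Index the coordinates by the words of length at most $n$ over $\{1,\dots,m\}$. Define $V_je_w=e_{wj}$ if $|w|<n$, and $V_je_w=0$ otherwise. These are truncations of the creation operators of free probability (Voiculescu et al., 1992). They satisfy $\|V_j\|\le1$ and $V_l^\top V_j=0$ for $l\ne j$. Let $P_n$ project onto the words of length $n$, and set
$$A_j=2aI+a(V_j+V_j^\top)+\frac bq\,e_\emptyset e_\emptyset^\top+bq\,P_n,\qquad W^0=e_\emptyset .$$
Then $0\preceq A_j\preceq6aI$. Changing the placement only renames the letters, so we may assume that agent $j$ holds $A_j$.

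*The spectrum.* With $V=m^{-1/2}\sum_jV_j$,
$$A=2aI+b(V+V^\top+qP_n)+\frac bq\,e_\emptyset e_\emptyset^\top .$$
The map $V$ is an isometry on the span of the words of length less than $n$. Direct substitution shows that $u=\sum_{s=0}^nq^sV^se_\emptyset$ is an eigenvector with eigenvalue $2a+b(q+1/q)$.

Let $x_s$ be the part of a vector $x$ on words of length $s$. Then
$$x^\top(V+V^\top)x\le2\sum_{s<n}\|x_s\|\|x_{s+1}\|\le2\|x\|^2-\|x_n\|^2 .$$
So $V+V^\top+qP_n\preceq2I$, and interlacing gives $\lambda_2\le2a+2b$. Thus $u$ is the top eigenvector, and the gap is at least $b(1-q)^2/q\ge\Delta$. Also $\tan^2\theta_1(u,W^0)\le1/(1-q)=\sqrt{b/\Delta}$.

*The heterogeneity.* Let $v_j$ be the $j$-th column of $Q^{-1/2}$, and put $X=\sum_jv_jv_j^\top\otimes V_j$. Then
$$X^\top X=\sum_j\|v_j\|^2\,v_jv_j^\top\otimes V_j^\top V_j\preceq g\,Q^{-1}\otimes I\preceq gI .$$
Since $g\ge1/m$, we obtain
$$h_*\le\|Q^{-1/2}\operatorname{diag}(A_j-A)\,Q^{-1/2}\|\le2a\sqrt g+2b\le4a\sqrt g .$$

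*The reachable coordinates.* For a word $w$, let $\operatorname{len}(w)=\sum_s\operatorname{dist}(w_s,w_{s+1})$, with distances taken in the network. The span of $\{e_w:\operatorname{len}(wj)\le r\}$ is $A_j$-invariant, because appending or deleting a final letter $j$ does not change $\operatorname{len}(wj)$. If $l$ is a neighbor of $j$, then $\operatorname{len}(wj)\le\operatorname{len}(wl)+1$. By induction, this span contains $\mathcal V_j^r$. So after $r$ rounds every output vanishes on the words with $\operatorname{len}(w)>r$.

By vertex-transitivity and the triangle inequality, two independent uniform agents are at mean distance at least $D/2$. For a uniform word of length $s\ge2$, the variable $\operatorname{len}(w)$ has mean at least $(s-1)D/2$ and never exceeds $(s-1)D$. It therefore exceeds $(s-1)D/4$ with probability at least $1/3$.

The vector $u$ is constant on the words of each length. Words of length at least $t$ carry at least a fraction $q^{2t}/2$ of $\|u\|^2$. So if $r\le(t-1)D/4$, every output has $\sin^2\theta_1\ge q^{2t}/6>\epsilon^2$. Now apply (5.1).

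For $k>1$, append the block $6aI_{k-1}$ to every $A_j$ and the block $I_{k-1}$ to $W^0$. The vector $u$ remains in the top eigenspace, and its distance from the reachable subspace is unchanged. ∎

## 6 Conclusion

The communication needed for decentralized PCA can be bounded in terms of the ratio of network heterogeneity to the eigengap. This bound can be polynomially smaller than the cost of averaging once per step of a centralized method. It holds globally and for every $k$, and its leading term is optimal for span algorithms. We have not determined whether the logarithmic factors in the start-up cost are needed, or whether the lower bound extends to arbitrary protocols.

## References

- P. Aguié, M. Even, L. Massoulié (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. *ICML*. arXiv:2602.03682.
- Y. Arjevani, O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
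- A. Chambolle, T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40.
- X. Chen, J. D. Lee, H. Li, Y. Yang (2022). Distributed estimation for principal component analysis: an enlarged eigenspace analysis. *JASA*. arXiv:2004.02336.
- Y. Dandi, A. Koloskova, M. Jaggi, S. U. Stich (2022). Data-heterogeneity-aware mixing for decentralized learning. Preprint.
- C. Davis, W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- J. W. Demmel (1987). Three methods for refining estimates of invariant subspaces. *Computing* 38.
- A. Gang, W. U. Bajwa (2022). FAST-PCA: a fast and exact algorithm for distributed principal component analysis. arXiv:2108.12373.
- D. Garber, O. Shamir, N. Srebro (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*. arXiv:1702.08169.
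- B. He, X. Yuan (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.
- B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, A.-M. Kermarrec (2023). Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*.
- L. Lessard, B. Recht, A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.
- E. Polizzi (2009). Density-matrix-based algorithm for solving eigenvalue problems. *Phys. Rev. B* 79.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
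- O. Shamir, N. Srebro, T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Y. Tian, G. Scutari, T. Cao, A. Gasnikov (2022). Acceleration in distributed optimization under similarity. *AISTATS*. arXiv:2110.12347.
- D. Voiculescu, K. Dykema, A. Nica (1992). *Free Random Variables*. AMS.
- H.-T. Wai, A. Scaglione, J. Lafond, E. Moulines (2017). Fast and privacy preserving distributed low-rank regression. *ICASSP*.
- H. Ye, L. Luo, Z. Zhou, T. Zhang (2023). Multi-consensus decentralized accelerated gradient descent. *JMLR* 24.
- H. Ye, T. Zhang (2021). DeEPCA: decentralized exact PCA with linear convergence rate. *JMLR* 22. arXiv:2102.03990.

## Appendix A. Proof of Lemmas in Section 4.3

### A.1 Proof of Lemma 2

Put
$$E=\mathbf S-I\otimes S,\qquad H=Q+i\mathbf S,\qquad H_0=Q+i\,I\otimes S,\qquad N=Q+I\otimes|S| .$$
Let $\|x\|_N=\|N^{1/2}x\|$, and use the same symbol for the induced operator norm. The matrices $H_0$, $N$, $J$ and $M=M_\eta$ commute, and $\|NH_0^{-1}\|\le\sqrt2$. The hypothesis says that $\|N^{-1/2}EN^{-1/2}\|\le\eta$. Thus $\Gamma=H_0^{-1}H=I+iH_0^{-1}E$ satisfies
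$$\|\Gamma-I\|_N\le\sqrt2\,\eta,\qquad\|\Gamma^{-1}-I\|_N\le2\eta .\tag{A.1}$$

**Step 1: an approximate inverse of $H$.** We construct a linear map $P$, computable in $O(\gamma^{-1/2})$ rounds, with
$$\|I-PH\|_N\le\eta .\tag{A.2}$$
Let $\tau=\sqrt\gamma$ and $K=(Q-I)^{1/2}$, so that $\|K\|\le1/\tau$. Define
$$\mathcal N=\begin{pmatrix}i\mathbf S&K\\-K&0\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}2I/\tau&-K\\-K&2I/\tau\end{pmatrix}.$$
The matrix $\mathcal N$ is skew-Hermitian, and $I/\tau\preceq\mathcal M\preceq3I/\tau$. Given $b$, start from $w_0=0$ and iterate
$$(\mathcal M+I+\mathcal N)\,w_{t+1}=\mathcal Mw_t+(b,0).$$
Write $w_t=(x_t,y_t)$ and $z_t=Ky_t$. The iteration becomes
$$\begin{aligned}\big((1+2/\tau)I+i\mathbf S\big)x_{t+1}&=(2/\tau)x_t-z_t+b,\\(1+2/\tau)\,z_{t+1}&=(2/\tau)z_t+\gamma^{-1}(I-G)(2x_{t+1}-x_t).\end{aligned}$$
Each iteration needs one local solve and one product with $G$. Define $Pb$ as the average of $x_{n+1},\dots,x_{2n}$.

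If $b=Hu$, the fixed point is $(u,Ku)$, whose norm is at most $\|u\|_N$. The errors $d_t=w_t-(u,Ku)$ satisfy $(\mathcal M+I+\mathcal N)d_{t+1}=\mathcal Md_t$. Take the real part of the inner product with $d_{t+1}$. This gives $(1+\tau/3)\|d_{t+1}\|_{\mathcal M}\le\|d_t\|_{\mathcal M}$, and hence
$$\|d_t\|\le\sqrt3\,(1+\tau/3)^{-t}\|u\|_N .$$
Let $\bar d$ be the average of $d_{n+1},\dots,d_{2n}$. Summing the error recursion gives
$$s:=(I+\mathcal N)\bar d=\frac{\mathcal M(d_n-d_{2n})}n,\qquad\|s\|\le\frac{6\sqrt3}{\tau n}\,(1+\tau/3)^{-n}\|u\|_N .$$
Write $s=(s_1,s_2)$. Eliminating the second component of $\bar d$ gives $H(Pb-u)=s_1-Ks_2$. Since $N\succeq I+K^2$, we have $\|N^{-1/2}(s_1-Ks_2)\|\le\|s\|$. With $H^{-1}=\Gamma^{-1}H_0^{-1}$ and (A.1), this yields $\|Pb-u\|_N\le2\|s\|$. So (A.2) holds for some $n=O(1/\tau)$.

**Step 2: enforcing consensus.** The states are pairs $(x,v)$ with $Jv=0$. Their norm is $\|x\|_N+\|H_0^{-1}v\|_N$, and the output is $x$. Since $N\succeq I$, we have $\|\mathcal C\|\le1$. The step with input $b$ is
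$$x^+=M\big(x+P(b-v-Hx)\big),\qquad v^+=v+(I-M)(b-v-Hx^+).$$
It costs $O(\gamma^{-1/2})$ rounds and preserves $Jv=0$.

Define $\mathcal Kb=(x^*,v^*)$ by
$$x^*=JH_0^{-1}b=\big(J\otimes(I+iS)^{-1}\big)b,\qquad v^*=b-Hx^* .$$
Since $JEJ=0$, we have $Jv^*=0$. The pair is a fixed point of the step. Moreover $\|H_0^{-1}b\|_N\le\sqrt2\|b\|$ and $H_0^{-1}v^*=H_0^{-1}b-\Gamma x^*$. Thus $\|\mathcal K\|\le\sqrt2\,(3+2\eta)\le5$.

Put $e=x-x^*$, $f=H_0^{-1}(v-v^*)$ and $u=e+\Gamma^{-1}f$. Then $Jf=0$ and $b-v-Hx=-Hu$. Therefore
$$e^+=M\big((I-PH)u-\Gamma^{-1}f\big),\qquad f^+=Mf-(I-M)\Gamma e^+ .$$
We have $\|M\|_N\le1$ and $\|Mf\|_N\le\eta\|f\|_N$. By (A.1) and (A.2),
$$\|e^+\|_N\le\eta\|u\|_N+3\eta\|f\|_N\le5\eta\,(\|e\|_N+\|f\|_N),\qquad\|f^+\|_N\le\eta\|f\|_N+2\|e^+\|_N .$$
So $\|\mathcal T\|\le16\eta\le1/2$. ∎

### A.2 Proof of Lemma 3

Write $\hat x(z)=\sum_{t\ge0}x_tz^t$, and likewise for the other sequences, as formal power series. Put
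$$\phi(z)=(1+\beta)z-\beta z^2,\qquad\psi(z)=1-(1-z)^3 .$$
Then $\hat y=\phi\hat x$. The tracking error $\hat v=\hat w-\mathcal K\hat y$ satisfies $\hat v=\mathcal T^{14}\big(\psi\hat v-(1-z)^3\mathcal K\hat y\big)$. Consequently
$$\mathcal C\hat w=\big(\mathcal A+(1-z)^3\mathcal E(z)\big)\hat y,\qquad\mathcal E(z)=-\sum_{l\ge0}\psi(z)^l\,\mathcal C\mathcal T^{14(l+1)}\mathcal K .$$
On $|z|\le3/2$ we have $|\psi|\le17$ and $|\phi|\le6$. So $\mathcal E$ is analytic there, with $\|\mathcal E\|\le8/(2^{14}-17)\le1/2000$. The recursion for $x_t$ becomes
$$\Big(I-\phi\mathcal F-\tfrac12\phi\,(1-z)^3\mathcal E\Big)(1-z)\hat x=c .\tag{A.3}$$

We claim that for $0\le f\le1-\alpha^2$ and $|z|\le1+\alpha/2$,
$$|1-f\phi(z)|\ge\max\{\alpha^2/4,\ |1-z|^3/150\}.\tag{A.4}$$
Since $f\le4\beta/(1+\beta)^2=1-\alpha^2$, we can factor $1-f\phi(z)=(1-\zeta z)(1-\bar\zeta z)$. Here $\operatorname{Re}\zeta\ge0$ and $|\zeta|^2=f\beta$, and $s=|1-\zeta|$ satisfies $s^2=1-f$. It follows that $1-|\zeta|\ge\max\{\alpha,s^2/2\}$.

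Let $a\le b$ be the moduli of the two factors. Then
$$a\ge1-|\zeta|-\frac\alpha2\ge\frac{1-|\zeta|}2\ge\max\Big\{\frac\alpha2,\frac{s^2}4\Big\},\qquad|1-z|\le a+|z|s .$$
As $a\le5/2$, this gives $|1-z|\le a+3\sqrt a\le5\sqrt a$.

Next, $s\le1-|\zeta|+2|\operatorname{Im}\zeta|$ and $2|z||\operatorname{Im}\zeta|\le a+b$. So $|1-z|\le a+3a+(a+b)\le6b$. Hence $ab\ge|1-z|^3/150$ and $ab\ge\alpha^2/4$, which proves (A.4).

The matrix $I-\phi\mathcal F$ is normal, so (A.4) bounds its smallest singular value from below. The remaining term in (A.3) has norm at most $|1-z|^3/300$. The matrix in (A.3) therefore has an analytic inverse, of norm at most $8/\alpha^2$, on $|z|\le1+\alpha/2$.

The coefficients of $(1-z)\hat x$ are the differences $x_t-x_{t-1}$. Cauchy's estimate gives
$$\|x_t-x_{t-1}\|\le8\alpha^{-2}(1+\alpha/2)^{-t}\|c\| .$$
Evaluating (A.3) at $z=1$ shows that these differences sum to $(I-\mathcal F)^{-1}c$. Summing the tail proves the lemma. ∎

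### A.3 Proof of Lemma 4

In each case we choose $\mathcal A$, $c$ and $\alpha$ so that Lemma 3 applies, with $(I-\mathcal F)^{-1}c=\mathbf 1\otimes B^{-1}\bar r$ and $\|c\|\le\|r\|/\mu$. In both cases $\mathcal F=I/2$ on the kernel of $J$, and $\alpha^2\le1/2$.

**(a)** Let $\rho=40(h'+\mu)$. By Lemma 2, the map $\mathcal R=J\otimes(I+iB/\rho)^{-1}$ has a solver of cost $O(\gamma^{-1/2})$. For real inputs, put
$$\mathcal Ay=\operatorname{Re}\big(\mathcal R(1-i)y\big),\qquad c=\frac1{2\rho}\operatorname{Re}\big(\mathcal R(1+i)r\big).$$
The map $\mathcal A$ inherits a solver, because $5\sqrt2\le8$.

Consider a consensus eigenvector of $B/\rho$ with eigenvalue $s\ge\mu/\rho$. On it, $\mathcal A$ acts as $(1-s)/(1+s^2)$. So $I-\mathcal F$ acts as
$$\frac{s(1+s)}{2(1+s^2)}\in\big[\tfrac12\min\{s,1\},\,1\big].$$
We may therefore take $\alpha^2=\mu/(2\rho)$. The map $r\mapsto c$ acts as $(1+s)/(2\rho(1+s^2))$. The quotient of the two is $1/(\rho s)$, as required.

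**(b)** Put $\mathbf D=I-\mathbf B$, $\mathcal A=J\mathbf DJ$, $c=Jr/2$ and $\alpha^2=\mu/2$. On consensus vectors, $I-\mathcal F$ acts as $B/2$.

It remains to give a solver for $\mathcal A$. Its states are triples $(x,p,q)$ with $Jp=Jq=0$. The norm is $\|x\|+\|p\|+\|q\|/L'$, and the output is $x$. Put
$$\mathcal Kb=\big(J\mathbf DJb,\ (I-J)b,\ (I-J)\mathbf DJb\big),$$
so that $\|\mathcal K\|\le3$. With $M=M_\nu$ and $\nu=1/(12L')$, the step is
$$p^+=p+(I-M)(b-p),\quad q^+=q+(I-M)\big(\mathbf D(b-p^+)-q\big),\quad x^+=\mathbf D(b-p^+)-q^+ .$$
Use tildes for deviations from $\mathcal Kb$. Then
$$\tilde p^+=M\tilde p,\qquad\tilde q^+=M\tilde q-(I-M)\mathbf D\tilde p^+,\qquad\tilde x^+=-\mathbf D\tilde p^+-\tilde q^+ .$$
For a deviation of norm one, these three vectors have norms at most $\nu$, $2L'\nu$ and $3L'\nu$. Hence $\|\mathcal T\|\le6L'\nu=1/2$. The cost is $O(\gamma^{-1/2}\log(2L'))$.

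**Both cases.** First compute $c$ within $\alpha^2\xi\|r\|/(2\mu)$, using the solver for $\mathcal R$ in (a) and gossip in (b). This moves the limit by at most $\xi\|r\|/(2\mu)$. Then run $O(\alpha^{-1}\log(1/(\alpha\xi)))$ iterations of Lemma 3. ∎

### A.4 Proof of Lemma 5

**The filter.** Put $s=\sigma+\Delta'\le3\lambda_k$, $\rho=40(h+\Delta)$ and $\rho_l=2^l\rho$. Let $p$ be the number of indices $l\ge0$ with $\rho_l<s$. Define
$$f(x)=\frac xs+\sum_{l<p}\frac{\rho_lx}{\rho_l^2+x^2},\qquad\omega=\frac{2\Delta'}{5\min\{\rho,s\}}\le\frac25 .$$
The function $f$ has the sign of $x$. For $x\ge-\sigma$ we have $f(x)\ge-5$, since $\sum_l\min\{|x|/\rho_l,\rho_l/|x|\}\le4$.

Also $f(x)\ge\omega$ for $x\ge\Delta'$. If $p=0$ or $x\ge s$, the linear term suffices. Otherwise there are two cases. If $x\le\rho$, the term $l=0$ is at least $x/(2\rho)$. If not, $x$ lies in $[\rho_l,2\rho_l]$ for some $l<p$, and that term is at least $2/5$.

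**Applying the filter.** Let $F=J\otimes f(A-\sigma I)$. Put
$$\xi'=\frac\xi{8\sqrt m},\qquad\nu=\frac{\omega\xi'}{4(1+t_0)} .$$
The linear term of $F$ is $J(\mathbf A-\sigma I)J/s$, which we approximate by Proposition 1. The $l$-th term of $f$ is $-\operatorname{Im}(1+ix/\rho_l)^{-1}$. We approximate it by Lemma 2, which applies because $\operatorname{het}\big((A_j-\sigma I)/\rho_l\big)\le\eta$. This gives a real linear map $\tilde F$ with $\|\tilde F-F\|\le\nu$, at a cost of $O((p+1)\gamma^{-1/2}\log(\kappa/\xi))$ rounds.

The computation of $\tilde F$ is a fixed linear circuit built from sums, block-diagonal maps and products with $G$. Reversing the circuit and transposing each gate computes $\tilde F^\top$ with the same number of products with $G$. So the agents can apply the symmetric map $\hat F=(\tilde F+\tilde F^\top)/2$, which satisfies $\|\hat F-F\|\le\nu\le\omega/4$.

Let $T_n$ be the Chebyshev polynomial of the first kind. Take the least $n$ with $T_n(1+\omega/12)\ge2(1+t_0)/\xi'$. Then $n=O(\omega^{-1/2}\log(\kappa/\xi))$. Using the three-term recurrence, the agents compute
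$$\mathbf Y=T_n\Big(I+\tfrac13\big(\hat F-\tfrac\omega4I\big)\Big)\mathbf W,\qquad\mathbf W=m^{-1/2}\,\mathbf 1\otimes W^0 .$$
Agent $j$ keeps the $j$-th block $Y_j$.

If $p\ge1$, then $p\le1+\log_2(s/\rho)$. Hence $(p+1)\omega^{-1/2}$ is both $O(\sqrt{s/\Delta})$ and $O(\sqrt{\rho/\Delta}\,\log\kappa)$. The same bounds hold when $p=0$. So this quantity is $O(R_0)$, and the cost is as stated.

**Spectral projectors.** Let $P_+$ be the spectral projector of $F$ for its positive eigenvalues. Its range consists of consensus vectors. Let $\hat P_1$ and $\hat P_2$ be the spectral projectors of $\hat F$ for $(\omega/4,\infty)$ and $[\omega/2,\infty)$. On the range of $I-\hat P_1$, the argument of $T_n$ has spectrum in $[-1,1]$. So for every unit vector $a\in\mathbb R^k$,
$$\|(I-\hat P_1)\mathbf Ya\|\le1 .\tag{A.5}$$

We use the theorem of Davis and Kahan (1970) in the following form. Let $P$ and $P'$ be orthogonal projectors onto invariant subspaces of symmetric matrices $X$ and $X'$. If the corresponding eigenvalues lie in two half-lines at distance $t>0$, then $\|PP'\|\le\|X-X'\|/t$.

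**Part (i).** If $\lambda_k\le\sigma$, then $F$ has at most $k-1$ positive eigenvalues. By Weyl's inequality, $\hat P_1$ has rank at most $k-1$. Choose a unit vector $a$ with $\hat P_1\mathbf Wa=0$. Then (A.5) gives $\|Y_ja\|\le\|\mathbf Ya\|\le1$.

**Part (ii).** Put $\mathbf U=m^{-1/2}\,\mathbf 1\otimes U$. Its range is invariant under $F$, with eigenvalues at least $\omega$. The Davis–Kahan theorem gives
$$\|\mathbf U^\top(I-\hat P_2)\|\le\frac{2\nu}\omega\le\frac1{2(1+t_0)},\qquad\|(I-P_+)\hat P_1\|\le\frac{4\nu}\omega\le\xi' .$$
For a unit vector $a$ we have $\|\mathbf U^\top\mathbf Wa\|\ge1/(1+t_0)$. The first bound then gives $\|\hat P_2\mathbf Wa\|\ge1/(2(1+t_0))$. By the choice of $n$, it follows that $\|\mathbf Ya\|\ge1/\xi'$. The second bound and (A.5) now give
$$\|(I-P_+)\mathbf Ya\|\le\xi'\|\mathbf Ya\|+1\le2\xi'\|\mathbf Ya\| .\tag{A.6}$$
All blocks of $P_+\mathbf Ya$ are equal. Therefore
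$$\|Y_ja\|\ge\Big(\frac{1-2\xi'}{\sqrt m}-2\xi'\Big)\|\mathbf Ya\|\ge\frac{\|\mathbf Ya\|}{2\sqrt m}\ge\frac4\xi>1 .\tag{A.7}$$

**Part (iii).** Now $P_+=\mathbf U\mathbf U^\top$. By (A.6) and (A.7), the distance from $Y_ja$ to the range of $U$ is at most
$$2\xi'\|\mathbf Ya\|\le4\sqrt m\,\xi'\|Y_ja\|\le\xi\|Y_ja\| .$$
This holds for every $a$, so $\sin\theta_k(U,Y_j)\le\xi$. ∎

### A.5 Proof of Lemma 6

Write $Y=XH$ with $X=\operatorname{polar}(Y)$, and put $X'=\operatorname{polar}(Y')$. Since $X'$ maximizes $\langle\cdot,Y'\rangle$ over orthonormal matrices,
$$\tfrac12\sigma_{\min}(Y)\|X-X'\|_F^2\le\tfrac12\operatorname{tr}\big(H(X-X')^\top(X-X')\big)=\langle X-X',Y\rangle\le\langle X-X',Y-Y'\rangle .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Proof of Proposition 2

Put $E=\operatorname{diag}(A_j-A)$. Dropping the last term of (2.1) shows that
$$h_*\le\|Q^{-1/2}EQ^{-1/2}\|\le\delta .$$
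Also, $g$ is the least constant such that $\|x_j\|^2\le g\,x^\top Qx$ for all $x$ and $j$.

**(a)** The first bound was just shown. The second follows from $|x^\top Ex|\le\sum_j\|A_j-A\|\,\|x_j\|^2$.

**(b)** For $0\le\sigma\le2\lambda_k$ we have $\beta(A+\lambda_kI)\preceq\eta|A-\sigma I|+3\beta\lambda_kI$. Since $Q\succeq I$, this gives (2.1) with $t=3\beta\lambda_k$.

**(c)** We use Corollary 10.3 of Mackey et al. (2014). Let $(F_{jl})_{j,l\le m}$ be Hermitian $n\times n$ matrices with $\sum_{j,l}F_{jl}=0$ and $\|F_{jl}\|\le r$. Put $v=m^{-1}\|\sum_{j,l}F_{jl}^2\|$. For a uniformly random permutation $\pi$, the corollary states that
$$\Pr\Big\{\lambda_{\max}\Big(\sum_jF_{j\pi(j)}\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2}{12v+4\sqrt2\,rt}\Big).$$
Apply it to $F_{jl}=\pm v_jv_j^\top\otimes(A_l-A)$, where $v_j$ is the $j$-th column of $Q^{-1/2}$. Since $\|v_j\|^2\le g$ and $\sum_jv_jv_j^\top\preceq I$, we may take $n=md$ and $r=g\delta$, and we have $v\le g\delta^2$.

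With $\ell=\log(2md/p)$, we obtain $h_*=O\big(\delta(\sqrt{g\ell}+g\ell)\big)$ with probability at least $1-p$. This proves the claim when $g\ell\le1$. Otherwise use $h_*\le\delta$.

**(d)** For $x\in\mathbb R^m$, put
$$\mathcal D(x)=x^\top(I-G)x=\sum_{\text{edges }ab}G_{ab}(x_a-x_b)^2 .$$
Join $j$ by a simple path to a vertex where $|x|$ is smallest. Summing along this path,
$$x_j^2\le\frac{\|x\|^2}m+\sum_{ab\in\text{path}}|x_a-x_b||x_a+x_b|\le\frac{\|x\|^2}m+2\|x\|\sqrt{\frac{\mathcal D(x)}w}\le\Big(\frac1m+\sqrt{\frac\gamma w}\Big)x^\top Qx .$$
A unit vector orthogonal to $\mathbf 1$ has two entries that differ by at least $m^{-1/2}$. They are joined by a path with fewer than $m$ edges, so $\gamma\ge w/m^2$. Hence $g\le2\sqrt{\gamma/w}$.

On the ring, $\gamma=\sin^2(\pi/m)$ and $w=1/4$, which gives $g\le4\pi/m$.

On the torus of side $n=\sqrt m$, the eigenvalues of $I-G$ are $\frac12\big(\sin^2\frac{\pi a}n+\sin^2\frac{\pi b}n\big)$ for integers $-n/2<a,b\le n/2$. They are of order $(a^2+b^2)/m$, so $\gamma\asymp1/m$. By symmetry,
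$$g=\frac{\operatorname{tr}Q^{-1}}m=O\Big(\frac1m\sum_{a,b}\frac1{1+a^2+b^2}\Big)=O\Big(\frac{\log m}m\Big).\qquad∎$$
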